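\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{txfonts}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RCA}{\mathsf{RCA}}
\newcommand{\WKL}{\mathsf{WKL}}
\newcommand{\ACA}{\mathsf{ACA}}
\newcommand{\ATR}{\mathsf{ATR}}
\newcommand{\Nar}{\mathsf{NARROW}}
\newcommand{\Sml}{\mathsf{SMALL}}
\newcommand{\imp}{\vDash_{c}}
\newcommand{\nimp}{\nvDash_{c}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title[Reverse Mathematics on a cone]{$\ACA_0$ is the strongest true $\Pi^1_2$ principle\\ that does not split on a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study implications between true $\Pi^1_2$ sentences on a cone, that is, in all $\omega$-models of $\RCA_0$ that contain a sufficiently complex set. A nonimplication on a cone is an $\omega$-model separation that holds relative to every oracle. We prove that $\ACA_0$ is prime: if a set of true $\Pi^1_2$ sentences implies it on a cone, then one of them does. On the other hand, every true $\Pi^1_2$ sentence that does not follow from $\ACA_0$ on a cone is equivalent over $\RCA_0$ to a conjunction of two that are strictly weaker on a cone. Thus $\ACA_0$ is the strongest prime, and it is definable from implication on a cone alone. In contrast, weak K\"onig's lemma splits, in the same sense, into two combinatorial statements about narrow trees. Finally, we give sound and complete rules for finite sets of implications and nonimplications on a cone, in a language with a constant for $\ACA_0$.
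\end{abstract}

\maketitle

\section{Introduction}

Reverse Mathematics compares mathematical theorems by asking which imply which over the base system $\RCA_0$~\cite{Simpson}. Most of the theorems that are compared are true $\Pi^1_2$ sentences, which we call \emph{principles}. A few systems, notably $\WKL_0$ and $\ACA_0$, account for a large share of the known equivalences, and it is a standing problem to say what distinguishes them~\cite{Montalban}. Other principles are known to break into parts. For example, $\mathsf{RT}^2_2$ is equivalent to the conjunction of the two weaker principles $\mathsf{SRT}^2_2$ and $\mathsf{COH}$~\cite{CJS}. We ask whether the main systems can also be broken into parts, and whether any of them can be recognized from its position among the implications.

For provability over $\RCA_0$, the incompleteness theorem breaks every unprovable principle into parts in an uninformative way. We therefore ask that nonimplications relativize. We say that $P$ implies $Q$ \emph{on a cone} if there is a set $Z$ such that every $\omega$-model of $\RCA_0+P$ containing $Z$ satisfies $Q$. The failure of this relation is exactly what one obtains by iterating a relativized basis theorem or preservation theorem. A principle \emph{splits} if it is provably equivalent to a conjunction of two principles, neither of which implies it on a cone. Our main result is that $\ACA_0$ does not split, and that it implies on a cone every principle that does not split (Theorems~\ref{thm:prime} and~\ref{thm:max}). In fact, all the principles that fail to imply $\ACA_0$ on a cone still fail to imply it when they are taken together. This yields a definition of $\ACA_0$, up to equivalence on a cone, that mentions only the ordering of principles. Weak K\"onig's lemma behaves differently: it splits into two short statements about trees (Theorem~\ref{thm:wkl}). The proofs take place in ZFC, except for one corollary that assumes analytic determinacy.

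The logic of implications and nonimplications between subsystems was isolated by Mummert, Saadaoui, and Sovine~\cite{MSS} under the name \emph{s-logic}. They observed that it cannot produce new models from old ones. D'Agostino and Marcone~\cite{DM} made this precise by showing that a consequence of a satisfiable s-theory never requires more than one of its nonimplications. For principles on a cone, our main result is a rule that does combine two nonimplications. In the final section we find two more such rules, and we prove that the resulting list is complete when $\ACA_0$ is the only named principle (Theorems~\ref{thm:sound} and~\ref{thm:complete}). The logic is decidable, so these rules can be used in an automated database whose nonimplications are known to relativize.

Several lines of earlier research are close to ours. Sanders~\cite{Sanders} notes that natural splittings are scarce in second-order arithmetic, and obtains many in higher-order arithmetic. The combination of the Posner--Robinson theorem with Martin's cone theorem comes from the work of Slaman and Steel~\cite{SS} on Martin's conjecture, which concerns functions on the degrees rather than problems with many solutions. An argument of Kjos-Hanssen, presented in~\cite{CGM}, uses the Posner--Robinson theorem in place of cone avoidance to build an $\omega$-model of one particular principle that omits $\emptyset'$. The inductive step of our Theorem~\ref{thm:prime} uses the same device. Downey, Greenberg, Harrison-Trainor, Patey, and Turetsky~\cite{DGHPT} use related codings to show that several relativized forms of cone avoidance coincide. Binns and Kjos-Hanssen~\cite{BKH} introduced axioms asserting that narrow trees have paths, and one half of our splitting of $\WKL_0$ is a variant of these. We have not found the characterization of $\ACA_0$, or the splitting of $\WKL_0$, in the literature.

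\section{Reverse mathematics, cones, and splitting}

In this section, we define the implication relation that we study, explain the restrictions in its definition, and collect the results that we quote. Throughout, an \emph{$\omega$-model} is an $\omega$-model of $\RCA_0$. We identify it with its collection of sets, which is a Turing ideal.

\begin{definition}[Principles]
A \emph{principle} is a true sentence $\forall X\,\exists S\,\theta(X,S)$ in which $\theta$ is arithmetical. Each set $X$ is an \emph{instance} of the principle, and a set $S$ with $\theta(X,S)$ is a \emph{solution} to~$X$.
\end{definition}

Up to equivalence over $\RCA_0$, the principles are closed under $\land$ and $\lor$. We write $\WKL$, $\ACA$, and $\ATR$ for principles that axiomatize $\WKL_0$, $\ACA_0$, and $\ATR_0$ over $\RCA_0$. In particular, $\ACA$ says that every set has a Turing jump.

\begin{definition}[Implication on a cone]
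Let $\Gamma$ be a sentence or a set of sentences of second-order arithmetic, and let $Q$ be a sentence. We write $\Gamma\imp Q$ if there is a set $Z$ such that every $\omega$-model of $\Gamma$ that contains $Z$ satisfies~$Q$.
\end{definition}

Thus $\Gamma\nimp Q$ means that every set belongs to an $\omega$-model of $\Gamma+\lnot Q$. By the L\"owenheim--Skolem theorem, it is enough to consider countable $\omega$-models. The relation $\imp$ is transitive, and it includes provability over $\RCA_0$.

\begin{definition}[Splitting and primes]
A principle $P$ \emph{splits} if there are principles $Q_0$ and $Q_1$ such that
\[
\RCA_0\vdash P\leftrightarrow(Q_0\land Q_1),\qquad Q_0\nimp P,\qquad Q_1\nimp P.
\]
A principle $P$ is \emph{prime} if, for all principles $Q_0$ and $Q_1$ with $Q_0\land Q_1\imp P$, either $Q_0\imp P$ or $Q_1\imp P$.
\end{definition}

A prime principle does not split. The next example shows why the definitions refer to cones and to $\Pi^1_2$ sentences.

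\begin{example}
If $\RCA_0\nvdash P$, there is an arithmetical sentence $\sigma$ that is independent of $\RCA_0+\lnot P$. Then $P$ is the conjunction of $P\lor\sigma$ and $P\lor\lnot\sigma$, and neither of these proves $P$. Passing to $\omega$-models does not remove such artifacts: $\ACA$ is the conjunction of ``$\emptyset'$ exists'' and ``if $\emptyset'$ exists then $\ACA$,'' and each of these has an $\omega$-model in which $\ACA$ fails. The second of them does imply $\ACA$ on a cone, however.

If sentences of higher complexity were allowed as parts, then $\ACA$ would split into $\WKL$ and $\WKL\to\ACA$. Belanger~\cite{Belanger} has shown that the latter sentence arises in model theory.
\end{example}

\subsection{Results from computability theory}

A \emph{cone} is a class of the form $\{Y : Y\geq_T Z\}$. A class is \emph{invariant} if it is closed under Turing equivalence. We write $\omega_1^Y$ for the least ordinal with no $Y$-computable presentation. We use the following theorems, stated in relativized form.

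\begin{enumerate}
\item[(F1)] (Martin~\cite{Martin68,Martin75}) An invariant Borel class contains a cone or is disjoint from a cone.
\item[(F2)] (Posner and Robinson~\cite{PR}) If $C\nleq_T Y$ and $D\geq_T Y'\oplus C$, there is a $G\geq_T Y$ with $G\oplus C\equiv_T G'\equiv_T D$.
\item[(F3)] (Gandy; see~\cite{SacksBook}) A nonempty $\Sigma^1_1(Y)$ class has a member $S$ with $\omega_1^{Y\oplus S}=\omega_1^Y$.
\item[(F4)] (Sacks~\cite{Sacks}) Every countable admissible ordinal greater than $\omega$ is $\omega_1^X$ for some set $X$.
\item[(F5)] (Jockusch and Soare~\cite{JS}) An infinite $Y$-computable binary tree has a path $A$ such that every function computable from $Y\oplus A$ is bounded by a function computable from~$Y$.
\end{enumerate}

We also use three standard facts about Cohen genericity, for $m\geq 1$; see~\cite{Jockusch} for the first and~\cite{Yu} for the second.

\begin{enumerate}
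\item[(G1)] If $G$ is $m$-generic over $Z$ and belongs to a $\Sigma^0_m(Z)$ class, then $G$ has an initial segment all of whose extensions that are $m$-generic over $Z$ belong to that class. Every string has an extension that is $m$-generic over $Z$ and arithmetical in~$Z$.
\item[(G2)] If $G$ is $m$-generic over $Z$ and $H$ is $m$-generic over $Z\oplus G$, then $G\oplus H$ is $m$-generic over~$Z$.
\item[(G3)] For all $Y$ and $S$ there is an $H$ that is $m$-generic over $Y$ with $S\leq_T H\oplus Y^{(m)}$. This is Friedberg's jump inversion construction relative to $Y^{(m-1)}$.
\end{enumerate}

Most of our models are built by the usual iteration, which we state once.

\begin{lemma}\label{lem:iterate}
Let $\Gamma$ be a set of principles and let $\mathcal W$ be a class of sets. Suppose that whenever $Y\in\mathcal W$, $P\in\Gamma$, and $X\leq_T Y$, some member of $\mathcal W$ computes both $Y$ and a $P$-solution to $X$. Then each member of $\mathcal W$ belongs to a countable $\omega$-model of $\Gamma$ in which every set is computable from a member of~$\mathcal W$.
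\end{lemma}

\begin{proof}
Starting from the given member, build a chain $Y_0\leq_T Y_1\leq_T\cdots$ in $\mathcal W$. There are only countably many pairs $(P,X)$ with $P\in\Gamma$ and $X\leq_T Y_k$, so we may arrange that each such pair receives a solution at some later step. The ideal generated by the chain is the desired model.
\end{proof}

\section{Arithmetical comprehension}

In this section, we prove that $\ACA$ is prime and then that it is the strongest prime. The usual way to derive $\ACA$ from a principle is to code the jump into the solutions of one instance. We will show that, on a cone, there is no other way.

\begin{definition}
For a principle $P$, let $\mathcal A_P$ be the class of sets $G$ that compute an instance of $P$ all of whose solutions $S$ satisfy $G'\leq_T G\oplus S$. We say that $P$ \emph{codes the jump} if $\mathcal A_P$ contains a cone.
\end{definition}

The class $\mathcal A_P$ is invariant. It is $\Pi^1_1$, uniformly in $P$, because the quantifier over $G$-computable instances is a number quantifier.

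\begin{theorem}[Primeness]\label{thm:prime}
The following are equivalent for any set $\Delta$ of principles.
\begin{enumerate}
\item $\Delta\imp\ACA$.
\item $P\imp\ACA$ for some $P\in\Delta$.
\item Some $P\in\Delta$ codes the jump.
\end{enumerate}
In particular, $\ACA$ is prime.
\end{theorem}

\begin{proof}
Suppose that $\mathcal A_P$ contains the cone above $Z$, and let $M$ be an $\omega$-model of $P$ containing $Z$. For each $Y\in M$, the set $G=Y\oplus Z$ is in $\mathcal A_P$. The instance that witnesses this has a solution in $M$, so $G'\in M$. Thus (3) implies~(2). It is clear that (2) implies~(1).

For the remaining implication, let $\Gamma$ be the set of all principles that do not code the jump. It is enough to prove:
\begin{equation}\tag{$*$}
\text{every set $Z$ belongs to a countable $\omega$-model of $\Gamma+\lnot\ACA$.}
\end{equation}
As a set of G\"odel numbers, $\Gamma$ is $\Pi^1_2$. By Shoenfield's absoluteness theorem, it belongs to $L$ and has the same definition there. Statement $(*)$ is $\Pi^1_2$ in the parameter $\Gamma$, so it is also absolute. We may therefore assume that $V=L$. Fix a set $Z$. The proof has two steps.

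\textbf{Step 1:} We find a set $U\geq_T Z$ such that
\begin{equation}\tag{$**$}
\text{if $G\geq_T U$, $\omega_1^G=\omega_1^U$, and $P\in\Gamma$, then $G\notin\mathcal A_P$.}
\end{equation}
For each $P\in\Gamma$, fix trees $T_P^G\subseteq\omega^{<\omega}$, uniformly computable from $G$, such that $G\in\mathcal A_P$ if and only if $T_P^G$ is well founded. For $\alpha<\omega_1$, let $\mathcal A_P^\alpha$ be the class of $G$ for which $T^G_P$ is well founded with rank at most $\alpha$. This class is Borel. Its closure under Turing equivalence is also Borel, because that closure is defined by quantifying over indices of reductions. The closure is contained in $\mathcal A_P$, so it contains no cone. By (F1), it is disjoint from a cone. Because $\Gamma$ is countable, we may choose a set $Z_\alpha$ that is not computed by any member of $\bigcup_{P\in\Gamma}\mathcal A_P^\alpha$.

Every set of numbers belongs to $L_{\omega_1}$. Thus the ordinals $\gamma<\omega_1$ such that $L_\gamma$ contains $Z$ and contains $Z_\alpha$ for every $\alpha<\gamma$ include a closed unbounded set. The admissible ordinals also include such a set, so we may fix an admissible $\gamma>\omega$ with these properties. By (F4), there is an $X$ with $\omega_1^X=\gamma$. Every set of numbers in $L_\gamma$ lies in $L_{\omega_1^X}[X]$, and so is hyperarithmetical in~$X$.

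The class of sets that compute every set hyperarithmetical in $X$ is nonempty. It is $\Sigma^1_1(X)$, by Kleene's theorem on quantification over hyperarithmetical sets~\cite{SacksBook}. By (F3), it has a member $U$ with $\omega_1^{X\oplus U}=\gamma$. Then $U$ computes $X$, $Z$, and each $Z_\alpha$ with $\alpha<\gamma$, and $\omega_1^U=\gamma$. To verify $(**)$, suppose that $G\geq_T U$, $\omega_1^G=\gamma$, and $G\in\mathcal A_P$ with $P\in\Gamma$. The rank $\alpha$ of $T_P^G$ is less than $\gamma$. Thus $G$ belongs to $\mathcal A_P^\alpha$ and computes $Z_\alpha$, which is a contradiction.

\textbf{Step 2:} We build an $\omega$-model of $\Gamma$ that contains $U$ and omits $U'$. Let
\[
\mathcal W=\{Y : U\leq_T Y,\ \omega_1^Y=\gamma,\ U'\nleq_T Y\}.
\]
Then $U\in\mathcal W$, and it is enough to verify the hypothesis of Lemma~\ref{lem:iterate}. Let $Y\in\mathcal W$ and $P\in\Gamma$, and let $I\leq_T Y$ be an instance of $P$. We have $U'\nleq_T Y$ and $U'\leq_T Y'$. By (F2), there is a $G\geq_T Y$ with
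\[
G\oplus U'\equiv_T G'\equiv_T Y'.
\]
Because $Y\leq_T G\leq_T Y'$, we have $\omega_1^G=\gamma$. Hence $G\notin\mathcal A_P$, by $(**)$. Because $I\leq_T G$, there is a solution $S$ to $I$ with $G'\nleq_T G\oplus S$. It follows that $U'\nleq_T Y\oplus S$, since otherwise $G\oplus S$ would compute $G\oplus U'$.

We have shown that the class of solutions $S$ to $I$ with $U'\nleq_T Y\oplus S$ is nonempty. This class is arithmetical in $Y$. By (F3), it has a member $S$ with $\omega_1^{Y\oplus S}=\gamma$, and then $Y\oplus S\in\mathcal W$, as desired.
\end{proof}

Step 1 is needed only because ZFC does not prove (F1) for $\Pi^1_1$ classes. With that stronger hypothesis, the argument shows that cone avoidance, which is the standard method for separating a principle from $\ACA_0$, is available whenever the separation relativizes. The following corollary is not used later.

\begin{corollary}
Assume analytic determinacy, and let $P$ be a principle. Then $P\nimp\ACA$ if and only if there is a $Z$ such that, for all $Y\geq_T Z$ and $C\nleq_T Y$, every $Y$-computable instance of $P$ has a solution $S$ with $C\nleq_T Y\oplus S$.
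\end{corollary}

\begin{proof}
If $P\nimp\ACA$, then $\mathcal A_P$ contains no cone, so by determinacy it is disjoint from the cone above some $Z$. Given $Y$ and $C$, use (F2) to find a $G\geq_T Y$ with $G\oplus C\equiv_T G'$. Each $Y$-computable instance has a solution $S$ with $G'\nleq_T G\oplus S$, and then $C\nleq_T Y\oplus S$. Conversely, taking $C=Y'$ shows that $\mathcal A_P$ is disjoint from a cone, and Theorem~\ref{thm:prime} applies.
\end{proof}

We now turn to principles that do not follow from $\ACA$. The idea is to weaken such a principle so that it provides only an arithmetical definition of a solution. A definition of this kind can be hidden in a generic set.

\begin{theorem}[Maximality]\label{thm:max}
If $P$ is a principle and $\ACA\nimp P$, then $P$ splits.
\end{theorem}

\begin{proof}
Write $P$ as $\forall X\,\exists S\,\theta(X,S)$. The statement ``$Z\oplus G$ computes a solution to $X$'' is arithmetical in $X$, $Z$, and $G$. Fix an $m\geq1$ for which it is $\Sigma^0_m$. Let $\sigma(e,n,W)$ be a universal $\Sigma^0_{m+1}$ formula, and let $\theta^\circ(X,e,W)$ be obtained from $\theta(X,S)$ by replacing each atomic formula $t\in S$ with $\sigma(e,t,W)$. Let $P^\circ$ be the sentence
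\[
\forall X\,\exists W\,\bigl(\theta(X,W)\lor\exists e\,\theta^\circ(X,e,W)\bigr).
\]
Then $P$ logically implies $P^\circ$, so $P^\circ$ is a principle. Arithmetical comprehension proves $P^\circ\to P$. Hence
\[
\RCA_0\vdash P\leftrightarrow\bigl((P\lor\ACA)\land P^\circ\bigr).
\]
Our hypothesis gives $P\lor\ACA\nimp P$. It remains to show that $P^\circ\nimp P$.

Fix a set $Z_0$. There is an $\omega$-model of $\ACA$ that contains $Z_0$ and contains an instance $X$ of $P$ with no solution in the model. Let $Z=Z_0\oplus X$. Then no solution to $X$ is arithmetical in $Z$. Let
\[
\mathcal W=\{Z\oplus G : G\text{ is $m$-generic over }Z\}.
\]
No member of $\mathcal W$ computes a $P$-solution to $X$. For if one did, then by (G1) and the choice of $m$, a member of $\mathcal W$ that is arithmetical in $Z$ would also compute one.

We verify the hypothesis of Lemma~\ref{lem:iterate} for $\mathcal W$ and $P^\circ$. Let $Y=Z\oplus G$ be in $\mathcal W$ and let $I\leq_T Y$. Because $P$ is true, there is an $S$ with $\theta(I,S)$. By (G3), there is an $H$ that is $m$-generic over $Y$ with $S\leq_T(Y\oplus H)^{(m)}$. Then $S$ is $\Sigma^0_{m+1}$ in $Y\oplus H$, so $Y\oplus H$ is a $P^\circ$-solution to $I$. It is computable from $Z\oplus(G\oplus H)$, which is in $\mathcal W$ by~(G2). The lemma now gives an $\omega$-model of $P^\circ$ that contains $Z_0$ and $X$ but contains no $P$-solution to~$X$.
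\end{proof}

\begin{corollary}[Definability]
Up to equivalence on a cone, $\ACA$ is the strongest principle that does not split, and it is also the strongest prime principle. Hence the equivalence class of $\ACA$ is first-order definable, without parameters, in the set of principles ordered by $\imp$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:prime}, $\ACA$ is prime, and so it does not split. By Theorem~\ref{thm:max}, it implies on a cone every principle that does not split, including every prime. The conjunction of two principles is the weakest principle that implies both on a cone, so primeness is a first-order property of the ordering.
\end{proof}

\begin{example}
The systems $\ACA_0^+$ and $\ATR_0$ split, because for every $Z$ they fail in the $\omega$-model of sets arithmetical in~$Z$.
\end{example}

\section{Weak K\"onig's lemma}

Theorem~\ref{thm:max} says nothing about principles below $\ACA$. One might expect $\WKL$ to be prime, with avoidance of PA degrees taking the place of cone avoidance. In this section, we show that it splits. A \emph{tree} is now a subtree of $2^{<\omega}$, and $T_n$ denotes the set of nodes of $T$ of length~$n$.

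\begin{definition}
The principles $\Nar$ and $\Sml$ are as follows.
\begin{itemize}
\item $\Nar$: For every infinite tree $T$ and every function $f\geq 1$ that tends to infinity, there is an infinite tree $S\subseteq T$ with $|S_n|\leq f(n)$ for all~$n$.
\item $\Sml$: For every infinite tree $T$, either $T$ has a path or there is a function $g$ such that $|T_n|>k$ whenever $n\geq g(k)$.
\end{itemize}
\end{definition}

It is essential that the function $f$ in $\Nar$ need not be monotone.

\begin{theorem}[Splitting of $\WKL$]\label{thm:wkl}
$\RCA_0$ proves that $\WKL$ is equivalent to $\Nar\land\Sml$. Moreover, $\Nar\nimp\WKL$ and $\Sml\nimp\WKL$.
\end{theorem}

\begin{proof}
We first work in $\RCA_0$. Clearly $\WKL$ implies $\Sml$. It implies $\Nar$ because the initial segments of a path form a tree with one node of each length.

For the converse, assume $\Nar$ and $\Sml$. Because $\ACA$ implies $\WKL$, we may assume that $\ACA$ fails. Then there is an injection $h$ whose range does not exist~\cite[Lemma~III.1.3]{Simpson}. By bounded $\Sigma^0_1$ comprehension and $\Sigma^0_1$ bounding, $h$ tends to infinity. Given an infinite tree $T$, use $\Nar$ to find an infinite subtree $S$ with $|S_n|\leq h(n)+1$ for all $n$. If $S$ has no path, then $\Sml$ gives a function $g$ such that $h(n)\geq k$ whenever $n\geq g(k)$. A number $j$ is then in the range of $h$ if and only if $j=h(n)$ for some $n<g(j+1)$. Thus the range exists, which is a contradiction. Hence $S$ has a path, and so does~$T$.

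For the nonimplications, fix a set $Z$ and write $J(e)$ for the partial function $\Phi_e^Z(e)$. Call a total function $d$ \emph{diagonal} if $d(e)\neq J(e)$ whenever $J(e)$ is defined. The set $Z$ computes no diagonal function, while every $\omega$-model of $\WKL$ that contains $Z$ contains a $\{0,1\}$-valued diagonal function. By Lemma~\ref{lem:iterate}, it is enough to prove the following two claims.

\textbf{Claim 1:} If $Y$ computes no $\{0,1\}$-valued diagonal function, then each instance $T,f\leq_T Y$ of $\Nar$ has a solution $S$ such that $Y\oplus S$ computes no such function.

We use a version of localization forcing~\cite{BJ}, with a case analysis of the kind used by Liu~\cite{Liu}. Fix any path $A$ of $T$. We build a sequence $F=(F_n)_{n\in\omega}$ with $F_n\subseteq 2^n$, $|F_n|\leq f(n)$, and $A{\upharpoonright}n\in F_n$, such that $Y\oplus F$ computes no $\{0,1\}$-valued diagonal function. The tree
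\[
S=\{\tau\in T : \tau{\upharpoonright}n\in F_n\text{ for all }n\leq|\tau|\}
\]
is then a solution that is computable from $Y\oplus F$.

A \emph{stem} is a finite sequence $p$ with $p_n\subseteq 2^n$ and $|p_n|\leq f(n)$ for each $n<|p|$. For a finite set $E\subseteq 2^\omega$, an \emph{$E$-extension} of $p$ is a stem $q$ extending $p$ such that $B{\upharpoonright}n\in q_n$ whenever $B\in E$ and $|p|\leq n<|q|$. A \emph{condition} is a pair $(p,E)$ with $1\leq|E|\leq f(n)$ for all $n\geq|p|$. A condition $(q,E^*)$ extends $(p,E)$ if $q$ is an $E$-extension of $p$ and $E^*\supseteq E$. Each condition $(p,E)$ has extensions $(q,E)$ with arbitrarily long stems. We start from the empty stem and $E=\{A\}$, and $F$ will be the union of the stems in a sequence of extensions.

It is enough to show that, for each Turing functional $\Phi$, each condition $(p,E)$ has an extension ensuring that $\Phi^{Y\oplus F}$ is not a $\{0,1\}$-valued diagonal function. Let $k=|E|$. Because $f$ tends to infinity, we may lengthen $p$ and assume that $f(n)\geq3k$ for all $n\geq|p|$. Let $W$ be the set of pairs $(e,i)$, with $i<2$, such that for every $D\subseteq 2^\omega$ with $1\leq|D|\leq k$ there is a $D$-extension $q$ of $p$ with $\Phi^{Y\oplus q}(e){\downarrow}=i$. For a given stem $q$, the $k$-tuples that list a set $D$ for which $q$ is a $D$-extension of $p$ form a clopen subset of $(2^\omega)^k$, which can be found effectively from $q$. By compactness, $W$ is computably enumerable in~$Y$.

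If $(e,J(e))\in W$ for some $e$, take $D=E$ and the corresponding $q$. Then $(q,E)$ ensures that $\Phi^{Y\oplus F}(e)=J(e)$. If there is an $e$ such that neither $(e,0)$ nor $(e,1)$ is in $W$, let $D_0$ and $D_1$ be sets that witness this. Then $(p,E\cup D_0\cup D_1)$ is a condition. Every later stem is both a $D_0$-extension and a $D_1$-extension of $p$, so $\Phi^{Y\oplus F}(e)$ will be neither $0$ nor $1$. One of these two cases must occur. Otherwise, the function that sends $e$ to the first $i$ for which $(e,i)$ appears in $W$ would be a $Y$-computable $\{0,1\}$-valued diagonal function. This proves Claim~1.

\textbf{Claim 2:} If $Y$ computes no diagonal function, then each instance $T\leq_T Y$ of $\Sml$ has a solution whose join with $Y$ computes no diagonal function.

If $Y$ computes a function $g$ as in $\Sml$, we are done, so assume that it does not. As in~\cite{BKH}, we use a path $A$ of $T$ given by (F5). Suppose that $d=\Phi^{Y\oplus A}$ is diagonal. We will compute a diagonal function $b$ from~$Y$.

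Fix a computable function $c$ such that $J(c(e,j))$ is entry $j$ of the sequence coded by $J(e)$, whenever that entry exists. By the choice of $A$, there is a $Y$-computable function $r$ such that, for all $e,j\leq k$, the running time and use of the computation $\Phi^{Y\oplus A}(c(e,j))$ are less than $r(k)$.

Given $e$, search for $k\geq e$ and $n\geq r(k)$ with $|T_n|\leq k$. The search succeeds, because otherwise $g(k)=r(\max\{k,e\})$ would be a $Y$-computable function as in $\Sml$. List $T_n$ as $\tau_0,\dots,\tau_{l-1}$, where $l\leq k$. Let $x_j$ be the output of $\Phi^{Y\oplus\tau_j}(c(e,j))$ if this computation halts within $r(k)$ steps, and let $x_j=0$ otherwise. Let $b(e)$ be the code of $(x_0,\dots,x_{l-1})$. Some $\tau_j$ is an initial segment of $A$, and for this $j$ we have $x_j=d(c(e,j))$. If $b(e)=J(e)$, then $J(c(e,j))=x_j$, which is impossible because $d$ is diagonal. Thus $b$ is a $Y$-computable diagonal function. This contradiction proves Claim~2.
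\end{proof}

It follows that no single preservation property can account for all separations from $\WKL$ on a cone. A property preserved by both $\Nar$ and $\Sml$ is preserved by their conjunction.

\section{The s-logic of implication on a cone}

In this section, we determine all the propositional laws of $\imp$ and $\nimp$ that hold for arbitrary principles together with $\ACA$. We use the syntax and frames of~\cite{MSS}, over a finite set $\Sigma$ of propositional letters that includes a distinguished letter $\sfa$.

An \emph{s-formula} has the form $A\strictif B$ or $A\not\strictif B$, where $A$ and $B$ are propositional formulas over $\Sigma$. A \emph{frame} is a nonempty set of valuations of $\Sigma$. It satisfies $A\strictif B$ if all of its valuations make $A\to B$ true, and otherwise it satisfies $A\not\strictif B$. We write $\top$ for a tautology and $\bot$ for its negation. A formula is \emph{positive} if it is built from letters using only $\land$ and~$\lor$.

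\begin{definition}[Interpretations]
An \emph{interpretation} assigns a principle to each letter, with $\ACA$ assigned to $\sfa$. This gives a sentence $A^*$ for each propositional formula $A$. The s-formula $A\strictif B$ is \emph{true} under the interpretation if $A^*\imp B^*$, and $A\not\strictif B$ is true if $A^*\nimp B^*$.
\end{definition}

\begin{definition}\label{def:rules}
A frame is \emph{regular} if the set of s-formulas that it satisfies is closed under the following rules, in which $A$ and $B$ are positive formulas.
\smallskip
\begin{center}
\begin{tabular}{rl}
T: & Deduce $A\not\strictif\bot$.\\
E: & Deduce $\top\not\strictif\sfa$.\\
D0: & From $\top\not\strictif A$ and $\top\not\strictif B$, deduce $\top\not\strictif A\lor B$.\\
D1: & From $\sfa\not\strictif A$ and $\sfa\not\strictif B$, deduce $\sfa\not\strictif A\lor B$.\\
P: & From $A\not\strictif\sfa$ and $B\not\strictif\sfa$, deduce $A\land B\not\strictif\sfa$.
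\end{tabular}
\end{center}
\end{definition}

\begin{theorem}[Soundness]\label{thm:sound}
For every interpretation, there is a regular frame that satisfies exactly the s-formulas that are true under the interpretation.
\end{theorem}

\begin{proof}
Under the interpretation, each $\omega$-model determines a valuation. Let $R$ consist of the valuations $v$ such that every set belongs to an $\omega$-model with valuation $v$. There are only finitely many valuations, so there is a set $Z$ such that every $\omega$-model containing $Z$ has its valuation in $R$. Thus $R$ is a frame that satisfies exactly the true s-formulas.

If $A$ is positive, then $A^*$ is a principle. Rule (T) holds because every set belongs to an $\omega$-model of any given principle. Rule (E) holds because the sets computable from a given set never satisfy $\ACA$. Rule (P) is Theorem~\ref{thm:prime}.

For (D1), let $I(Y)$ be the $\omega$-model of sets arithmetical in $Y$, and let $Q$ be a principle with $\ACA\nimp Q$. The class of $Y$ such that $I(Y)$ satisfies $Q$ is invariant and Borel. Suppose it contains the cone above some $Z$. If $M$ is an $\omega$-model of $\ACA$ containing $Z$, then each instance $X\in M$ has a solution in $I(X\oplus Z)\subseteq M$, contrary to the choice of $Q$. By (F1), therefore, $Q$ fails in $I(Y)$ for all $Y$ in some cone. The intersection of two cones contains a cone, so (D1) follows. The proof of (D0) is the same, with $I(Y)$ the $\omega$-model of sets computable from~$Y$.
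\end{proof}

For completeness, we need a supply of principles whose relationships on a cone are under our control. The first lemma applies Rosser's method to $\omega$-models, in the spirit of Friedman's $\omega$-model incompleteness theorem~\cite[Section~VIII.5]{Simpson}.

\begin{lemma}\label{lem:rosser}
For each $n\geq 1$ there are principles $Q_0,\dots,Q_{n-1}$ such that $\ATR\nimp Q_i$ for each $i$, and at most one $Q_i$ fails in any $\omega$-model of $\ATR$.
\end{lemma}

\begin{proof}
For a sentence $\rho$ and a set $X$, the statement that $X$ belongs to no countable $\omega$-model of $\ATR+\rho$ is $\Pi^1_1$, uniformly in $\rho$. Thus there are linear orders $L(\rho,X)$, uniformly computable from $\rho$ and $X$, such that $L(\rho,X)$ is a well order exactly when that statement holds. For $i<n$, form $K_i(\rho,X)$ by replacing each point of $L(\rho,X)$ with $n$ consecutive points and then adding $i$ points at the end. This is a well order exactly when $L(\rho,X)$ is, and then its order type has the form $n\cdot\alpha+i$. In particular, well orders with different subscripts $i$ have different order types.

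By the recursion theorem, there are $\Sigma^1_2$ sentences $\rho_0,\dots,\rho_{n-1}$ such that $\rho_i$ is $\exists X\,\psi_i(X)$, where $\psi_i(X)$ is the $\Pi^1_1$ formula expressing:
\begin{quote}
$K_i(\rho_i,X)$ is a well order, and there are no $Y$ and $j\neq i$ such that $K_j(\rho_j,Y)$ embeds into $K_i(\rho_i,X)$.
\end{quote}
The system $\ATR_0$ proves that, of any two well orders, one embeds into the other~\cite[Theorem~V.6.8]{Simpson}. Hence at most one $\rho_i$ holds in any $\omega$-model of $\ATR$.

We claim that no $K_i(\rho_i,X)$ is a well order. Otherwise, choose $i$ and $X$ for which its order type is least. If $K_j(\rho_j,Y)$ embeds into it, then the two orders have the same type, so $j=i$. Thus $\psi_i(X)$ is true. Because $\psi_i$ is $\Pi^1_1$, it holds of $X$ in every $\omega$-model that contains $X$. Some countable $\omega$-model of $\ATR$ contains $X$, and this model satisfies $\rho_i$. Then $L(\rho_i,X)$ is not a well order, which is a contradiction.

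By the claim, each $\rho_i$ is false, and every set belongs to an $\omega$-model of $\ATR+\rho_i$. We let $Q_i$ be $\lnot\rho_i$.
\end{proof}

The second lemma makes these principles independent of $\ACA$. For an $\omega$-model $M$, let $M'$ be the $\omega$-model of all sets computable from $X'$ for some $X\in M$. For each principle $Q$ there is a principle $Q'$ such that an $\omega$-model $M$ satisfies $Q'$ if and only if $M'$ satisfies $Q$. It states that for each $X$ and each index of an $X'$-computable instance, there are a set $W$ and an index of a $W'$-computable solution. Here the jumps are replaced by their arithmetical definitions.

\begin{lemma}\label{lem:invert}
If $N$ is a countable $\omega$-model of $\ACA$ and $Z\in N$, then there is an $\omega$-model $M$ with $Z\in M$, $Z'\notin M$, and $M'=N$.
\end{lemma}

\begin{proof}
List $N$ as $S_0,S_1,\dots$, and let $Y_0=Z$. Suppose that $Y_k\in N$, $Z\leq_T Y_k$, and $Z'\nleq_T Y_k$. By (F2), there is a $Y_{k+1}\geq_T Y_k$ with
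\[
Y_{k+1}\oplus Z'\equiv_T Y_{k+1}'\equiv_T Y_k'\oplus S_k.
\]
Then $Y_{k+1}'\in N$ and $Z'\nleq_T Y_{k+1}$. Let $M$ be the ideal generated by the sets~$Y_k$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
For every regular frame $R$, there is an interpretation under which the true s-formulas are exactly those that $R$ satisfies.
\end{theorem}

\begin{proof}
Order the valuations pointwise, with false below true. Let $R_0$ and $R_1$ consist of the members of $R$ that make $\sfa$ false and true, respectively. By rule (T), the valuation $\mathbf 1$ that makes every letter true is in $R_1$. By rule (E), $R_0$ is nonempty.

For $v\neq\mathbf 1$, let $D_v$ be the disjunction of the letters that are false in $v$. A valuation $w$ makes $D_v$ false if and only if $w\leq v$. Applying (D0) to the formulas $D_v$ with $v\in R\setminus\{\mathbf 1\}$ shows that $R$ has a least element $b$, which lies in $R_0$. In the same way, (D1) shows that $R_1$ has a least element $c$. Dually, we may apply (P) to the conjunctions of the letters true in $v$, for those $v\in R_0$ that make some letter true. This shows that $R_0$ has a greatest element~$d$.

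List $R$ as $v_0,\dots,v_{n-1}$, and take $Q_0,\dots,Q_{n-1}$ from Lemma~\ref{lem:rosser}. Let $H=\{\lo,0,\dots,n-1,\hi\}$, partially ordered so that $\lo$ is least, $\hi$ is greatest, and the other elements are pairwise incomparable. Give $\{0,1\}\times H$ the product order, where $0<1$ in the first coordinate. The \emph{type} of an $\omega$-model $M$ is the pair $(s,t)$, where $s=1$ if and only if $M$ satisfies $\ACA$, and
\[
t=\begin{cases}
\lo & \text{if $M'$ does not satisfy $\ATR$,}\\
i & \text{if $M'$ satisfies $\ATR\land\lnot Q_i$,}\\
\hi & \text{if $M'$ satisfies $\ATR$ and every $Q_i$.}
\end{cases}
\]

Every set $Z$ belongs to $\omega$-models of every type. For the types $(1,t)$ we use countable models $N$ of $\ACA$, which have $N'=N$. When $t=\lo$, we take the sets arithmetical in $Z$. When $t=i$, we use Lemma~\ref{lem:rosser}. When $t=\hi$, we take a model of the principle $\ATR\land\bigwedge_i Q_i$. Lemma~\ref{lem:invert} then gives the types $(0,t)$.

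For each type $x$, there is a principle that holds in exactly the $\omega$-models of type at least $x$. Indeed, $s=1$ is expressed by $\ACA$, the condition $t\geq i$ is expressed by $(\ATR\land\bigwedge_{j\neq i}Q_j)'$, and $t=\hi$ is expressed by $(\ATR\land\bigwedge_j Q_j)'$. By taking disjunctions, each nonempty upward closed set of types is defined by a principle.

Now define a map $\pi$ from types to $R$ by the following table.
\[
\begin{array}{c|cccc}
 & \lo & i\ \ (v_i\in R_0) & i\ \ (v_i\in R_1) & \hi\\ \hline
0 & b & v_i & b & d\\
1 & c & \mathbf 1 & v_i & \mathbf 1
\end{array}
\]
The map $\pi$ is onto $R$, and it preserves order by the choice of $b$, $c$, and $d$. For each letter other than $\sfa$, the types $x$ such that $\pi(x)$ makes the letter true form an upward closed set containing $(1,\hi)$. We assign to the letter a principle that defines this set. The valuation $\pi(s,t)$ makes $\sfa$ true exactly when $s=1$, which agrees with the assignment of $\ACA$ to~$\sfa$.

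Under this interpretation, an $\omega$-model of type $x$ has valuation $\pi(x)$. Thus, for every $Z$, the valuations of the $\omega$-models containing $Z$ are exactly the members of $R$. Hence $A^*\imp B^*$ if and only if $R$ satisfies $A\strictif B$.
\end{proof}

\begin{corollary}[Decidability]
Let $\Gamma$ be a finite set of s-formulas and let $\phi$ be an s-formula. Then $\phi$ is true under every interpretation that makes $\Gamma$ true if and only if every regular frame that satisfies $\Gamma$ satisfies $\phi$. This relation is decidable.
\end{corollary}

\begin{proof}
The equivalence follows from Theorems~\ref{thm:sound} and~\ref{thm:complete}. Over the letters that appear, together with $\sfa$, there are finitely many frames and finitely many positive formulas up to equivalence, so the second condition can be checked directly.
\end{proof}

\begin{example}
From $X\not\strictif\sfa$, $Y\not\strictif\sfa$, and $X\land Z\strictif\sfa$, we obtain $X\land Y\not\strictif\sfa$ by rule (P), and hence $X\land Y\not\strictif Z$. This is not a consequence in the s-logic of~\cite{MSS}. A counterexample is the frame with two valuations, one making only $X$ true and the other making only $Y$ true.
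\end{example}

By Theorem~\ref{thm:wkl}, rule (P) would be unsound if $\sfa$ were interpreted as $\WKL$. We have not determined the logic with a constant for $\WKL$. In particular, we do not know whether there are three principles that together imply $\WKL$ on a cone although no two of them do.

\end{document}
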